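# A Short Proof of the Redundancy-Capacity Theorem for Batch Learning with Log-Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fogel and Feder showed that the min-max regret of batch learning with log-loss equals a maximal conditional mutual information, and is at most $1/N$ times the information that all $N$ outcomes carry about the model. We give an elementary proof, with and without data features. The idea is to leave the prior unnormalized and make it so heavy that its mixture dominates every model in the class. Adding a small mass to one model then gives the result. For finite alphabets the argument uses no minimax theorem, differentiation or compactness, and its only tool is the non-negativity of the KL-divergence. One limiting step covers countable alphabets. The model class is arbitrary, and a maximizing prior need not exist.**

## I. Introduction

A batch learner observes $N-1$ examples and assigns probabilities to one further outcome. Its regret is its expected log-loss in excess of that of the true model. The main theorem of Fogel and Feder [1, Theorem 2] identifies the smallest regret that can be guaranteed over a class of models, and bounds it by a mutual information. The difficult part is to find a single learner that does well against every model.

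### A. Previous Results

With no training data, the identity is the redundancy-capacity theorem of Gallager, Ryabko, and Davisson and Leon-Garcia; see [2]. There are two main routes to the conditional version.

The first exchanges the minimum and the maximum by a general theorem. The proof in [1] invokes Fan's minimax theorem [3] and finds the best response by Lagrange multipliers. It then derives the upper bound by showing that an averaged conditional information decreases with the sample size. Vituri and Feder [4] treat misspecified models by the same exchange, using Sion's theorem.

The second route perturbs a maximizing prior towards a point mass. This is classical for channel capacity, where it can be done without derivatives; see Kemperman [5] and [6, Ch. 5]. Komaki [7] used such perturbations, before [1], to solve the conditional problem on finite alphabets. The shortest version we know is that of Bondaschi and Gastpar [8], which assumes that a maximizing prior exists. Their later work [9] states the identity for finite alphabets without this assumption. This second route is the closest to ours.

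### B. Main Contributions

We contribute a proof, not a new formula. We replace the maximizing prior by an unnormalized measure that dominates the class and nearly minimizes a non-negative slack. Such a measure exists by the definition of an infimum. Its Bayes learner is defined on every possible training set, and is nearly min-max.

Several ingredients are borrowed. The point-mass perturbation comes from the works above. Evaluating the learner after an update, and then paying for the update, is the "be the leader" argument of online learning [10]. Perturbing an approximate minimizer is in the spirit of Ekeland [11]. Our proof of the $1/N$ bound is the usual proof of Han's inequality [12], written in terms of regret. No theorem from these works is assumed.

### C. Paper Outline

Section II sets up the problem. Sections III and IV prove the theorem without and with data features. Section V supplies the step for infinite alphabets, Section VI compares the proofs, and Section VII concludes.

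## II. Formal Problem Definition

The regret in [1] is a sum over outcomes, so the alphabet $\mathcal Y$ is finite or countable. The class $\Theta$ is any non-empty measurable space on which the model probabilities are measurable. Logarithms are natural.

### A. Learning without Data Features

Under $\theta$, the outcomes $Y_1,\dots,Y_N$ are i.i.d. with law $p_\theta$. The learner observes $S=Y^{N-1}$ and predicts $Y_N$ by a distribution $q(\cdot|S)$. Write $P_\theta(s,y)=P_\theta(s)p_\theta(y|s)$ for the law of $(S,Y_N)$, and discard any $s$ that no model can produce. The regrets against a model $\theta$ and against a prior $w$ are

$$r(\theta,q)=\sum_{s,y}P_\theta(s,y)\log\frac{p_\theta(y|s)}{q(y|s)}\in[0,\infty],\qquad R(w,q)=\int r(\theta,q)\,dw(\theta).\tag{1}$$

The min-max regret is

$$R^*=\inf_q\sup_{\text{priors }w}R(w,q)=\inf_q\sup_\theta r(\theta,q).\tag{2}$$

Section V-A shows that the infimum is attained.

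### B. Learning with Data Features

Fix a feature sequence $\tilde x^N$, possibly with repetitions. Let $X^N$ be its rearrangement by a uniformly random permutation, independent of $\theta$. Given $\theta$ and $X^N$, the outcomes are independent, with $Y_t\sim p_\theta(\cdot|X_t)$. The learner now observes $S=(X^N,Y^{N-1})$, and $p_\theta(y|s)=p_\theta(y|x_N)$. With this $S$, equations (1) and (2) define $R^*(\tilde x^N)$.

### C. Bayes Learners

A *weighting* is a measure $w$ on $\Theta$ of total mass $0<|w|<\infty$. A prior is a weighting of mass one. For any weighting, define $R(w,q)$ by (1), and put

$$P_w=\int P_\theta\,dw(\theta),\qquad q_w(y|s)=\frac{P_w(s,y)}{P_w(s)},\tag{3}$$

with $q_w(\cdot|s)$ arbitrary if $P_w(s)=0$. Rescaling $w$ leaves $q_w$ unchanged.

Splitting $\log(p_\theta/q)$ into $\log(p_\theta/q_w)+\log(q_w/q)$ gives the familiar optimality of the Bayes learner:

$$R(w,q)=R(w,q_w)+\sum_sP_w(s)\,D\big(q_w(\cdot|s)\,\|\,q(\cdot|s)\big)\ \ge\ R(w,q_w).\tag{4}$$

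Both logarithms have integrable negative parts, because $\log(a/b)\ge1-b/a$. Hence (4) also holds when some terms are infinite.

For a prior, $R(w,q_w)$ is by definition the conditional mutual information $I_w(Y_N;\theta|S)$. We write

$$C=\sup_{\text{priors }w}R(w,q_w)=\sup_{\text{priors }w}I_w(Y_N;\theta|S).\tag{5}$$

## III. Batch Learning Without Data Features

**Theorem 1** ([1, Theorem 1]). *In the setting of II-A, $R^*=C$, and every prior $w$ satisfies*

$$I_w(Y_N;\theta|Y^{N-1})\le\frac1N I_w(Y^N;\theta).\tag{6}$$

*In particular, for any prior that maximizes the left side, that side equals $R^*$.*

*Proof.* By (4), $R^*\ge C$. For the reverse inequality we may assume $C<\infty$. We take $\mathcal Y$ finite here, and treat infinite $\mathcal Y$ in Section V-A.

*Step 1: a learner that is good for every model.* Call a weighting $w$ *heavy* if $P_w(s,y)\ge P_\theta(s,y)$ for all $\theta,s,y$. Heavy weightings exist: for each of the finitely many pairs $(s,y)$ that some model can produce, put mass $1/P_\theta(s,y)$ on one such model $\theta$. Adding mass keeps a weighting heavy.

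By (5) and rescaling, every weighting has non-negative *slack*

$$\Delta(w)=C|w|-R(w,q_w)\ge0.\tag{7}$$

Fix $\varepsilon>0$, and choose a heavy $w$ whose slack is within $\varepsilon^2$ of the infimum over heavy weightings.

Take any $\theta$ and let $v=w+\varepsilon\delta_\theta$, where $\delta_\theta$ is the unit mass at $\theta$. By (4),

$$R(v,q_v)=R(w,q_v)+\varepsilon\, r(\theta,q_v)\ge R(w,q_w)+\varepsilon\, r(\theta,q_v).$$

Since $v$ is heavy, it follows that

$$-\varepsilon^2\le\Delta(v)-\Delta(w)\le\varepsilon\big(C-r(\theta,q_v)\big),\qquad\text{so}\qquad r(\theta,q_v)\le C+\varepsilon.\tag{8}$$

Since $w$ is heavy, $P_w\le P_v\le(1+\varepsilon)P_w$, and hence $q_v\le(1+\varepsilon)q_w$. Therefore

$$r(\theta,q_w)\le r(\theta,q_v)+\log(1+\varepsilon)\le C+2\varepsilon.\tag{9}$$

The learner $q_w$ was chosen before $\theta$, and $\varepsilon$ is arbitrary. Thus $R^*\le C$.

*Step 2: the factor $1/N$.* Let $w$ be any prior, and let $Y^{\setminus t}$ denote all outcomes except $Y_t$. Apply (4) to the task of predicting $Y_t$ from $Y^{\setminus t}$. The Bayes learner has regret $I_w(Y_t;\theta|Y^{\setminus t})$. It does at least as well as the learner $P_w(y_t|y^{t-1})$, which ignores the later outcomes. As the outcomes are independent given $\theta$, summing over $t$ gives

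$$\sum_{t=1}^N I_w(Y_t;\theta|Y^{\setminus t})\le\sum_{t=1}^NE\log\frac{p_\theta(Y_t)}{P_w(Y_t|Y^{t-1})}=E\log\frac{P_\theta(Y^N)}{P_w(Y^N)}=I_w(Y^N;\theta).\tag{10}$$

The $N$ terms on the left are equal by symmetry, which proves (6). ∎

## IV. Batch Learning With Data Features

### A. Random Order over Data Features

The main theorem follows from the same two steps.

**Theorem 2** ([1, Theorem 2]). *In the setting of II-B, $R^*(\tilde x^N)=\sup_wJ(w)$, where $w$ ranges over priors and*

$$J(w)=\frac1{N!}\sum_{x^N=\mathrm{perm}(\tilde x^N)}I_w(Y_N;\theta|x^N,Y^{N-1}).$$

*Every prior satisfies $J(w)\le\frac1NI_w(Y^N;\theta|\tilde x^N)$. In particular, for any maximizer $w^*$ of $J$,*

$$R^*(\tilde x^N)=J(w^*)\le\frac1NI_{w^*}(Y^N;\theta|\tilde x^N).\tag{11}$$

*Proof.* Step 1 and its extension in Section V-A do not depend on what the observation $S$ consists of. Since $J(w)=I_w(Y_N;\theta|S)$, they give $R^*(\tilde x^N)=\sup_wJ(w)$.

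A summand of $J(w)$ depends only on which index is placed last, because reordering the training pairs does not change the posterior. Indexing the outcomes in the original order $\tilde x^N$, we get

$$J(w)=\frac1N\sum_{t=1}^NI_w(Y_t;\theta|\tilde x^N,Y^{\setminus t}).$$

Inequality (10) used only independence given $\theta$, so it holds with $p_\theta(Y_t|\tilde x_t)$ in place of $p_\theta(Y_t)$. It bounds the last sum by $I_w(Y^N;\theta|\tilde x^N)$. ∎

### B. The Min-Max Learner

The mixture form of the optimal learner in [1] also follows. Suppose that $w^*$ attains $C<\infty$ and that $q^*$ is min-max. Then $R(w^*,q^*)\le C=R(w^*,q_{w^*})$, so the sum in (4) vanishes. Hence $q^*(\cdot|s)=q_{w^*}(\cdot|s)$ whenever $P_{w^*}(s)>0$.

## V. Alternative Formulations

### A. Countable Alphabets and Attainment of the Minimum

On an infinite alphabet, heavy weightings may not exist, so we replace (9) by a limit. Let $S$ and $Y_N$ take finitely or countably many values, and assume $C<\infty$. We construct $q^*$ with $r(\theta,q^*)\le C$ for every $\theta$. This completes both proofs and shows that the infimum in (2) is attained.

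For each $s$, choose a model that can produce it. Let $u$ be a prior giving positive mass to each chosen model, so that $P_u(s)>0$ for all $s$.

The proof of (8) works for any non-empty family of weightings that is closed under adding mass. Apply it to $\{w:w\ge u\}$ with $\varepsilon=1/k$. This gives $w_k\ge u$ such that, for every $\theta$,

$$r(\theta,q_{v_k})\le C+1/k,\qquad\text{where }v_k=w_k+\delta_\theta/k.$$

Pass to a diagonal subsequence along which $q_{w_k}$ converges pointwise, say to $g$. The distribution $q_{v_k}(\cdot|s)$ is a convex combination of $q_{w_k}(\cdot|s)$ and $p_\theta(\cdot|s)$, with weight at most $1/(kP_u(s))$ on the latter. So $q_{v_k}$ converges to the same $g$ for every $\theta$.

Write $D(p\|q)$ as the sum of the non-negative terms $p\log(p/q)-p+q$. Fatou's lemma then gives, for every $\theta$,

$$\sum_sP_\theta(s)\sum_y\left(p_\theta(y|s)\log\frac{p_\theta(y|s)}{g(y|s)}-p_\theta(y|s)+g(y|s)\right)\le C.\tag{12}$$

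Let $m_s=\sum_yg(y|s)\le1$. We have $m_s>0$, since otherwise the left side of (12) would be infinite for a model that produces $s$. Put $q^*(y|s)=g(y|s)/m_s$. The inner sum in (12) equals

$$D\big(p_\theta(\cdot|s)\,\|\,q^*(\cdot|s)\big)+(m_s-1-\log m_s).$$

The last bracket is non-negative, so $r(\theta,q^*)\le C$. ∎

### B. Other Feature Sequences

The identity $R^*=C$ holds, by the same proof, for features in a fixed order and for i.i.d. features with a given discrete law. In the i.i.d. case, conditioning on the multiset of features yields the setting of II-B. Averaging the inequality of Theorem 2 then gives $I_w(Y_N;\theta|X^N,Y^{N-1})\le\frac1NI_w(Y^N;\theta|X^N)$ for every prior.

## VI. Comparison to Previous Results

### A. Proofs by a Minimax Theorem

In [1], the inequality $R^*\le C$ rests on an external minimax theorem, applied to a payoff that can be infinite. Here it is proved directly by (7)–(9). Identity (4) replaces the Lagrangian. The single line (10) replaces the monotonicity argument over permutations, and remains valid when entropies are infinite.

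### B. Proofs by Perturbing a Maximizing Prior

The proof in [8] takes a maximizer $w^*$ and differentiates the information along $(1-t)w^*+t\delta_\theta$. Besides the existence of $w^*$, it needs $q_{w^*}$ to be defined on every possible training set. This can fail even for four i.i.d. models.

Let $N=2$ and $\Theta=A\cup B$. Let $A$ consist of two distinct distributions with support $\{0,1\}$, and $B$ of two distinct distributions $p,p'$ with support $\{2,3\}$. The first outcome reveals which pair contains $\theta$, so

$$I_w(Y_2;\theta|Y_1)=w(A)\,I_{w(\cdot|A)}(Y_2;\theta|Y_1)+w(B)\,I_{w(\cdot|B)}(Y_2;\theta|Y_1).$$

The capacity (5) of $A$ is positive. That of $B$ is at most $D(p\|p')$, as one sees by always predicting $p'$. If $p$ and $p'$ are close enough, every maximizing prior therefore ignores $B$, and its Bayes rule is $0/0$ after $y_1=2$. Perturbing towards $p$ fills this gap with $p$, while perturbing towards $p'$ fills it with $p'$. So the perturbation, with or without derivatives, does not by itself produce one learner for all models.

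Komaki [7] resolves this difficulty for finite alphabets. He uses weak compactness of the priors, a sequence of constrained maximizers, a derivative computation and a limit. In Step 1 the difficulty never arises. The one condition $P_w\ge P_\theta$ makes the Bayes learner both well defined and stable, and the perturbation preserves that condition because nothing is renormalized.

The proof of [9, Theorem 2] is described there as a conditional generalization of an earlier unconditional argument. We have compared with that statement and description only, and not with the appendix containing the proof.

## VII. Conclusions and Future Research Directions

Both parts of the theorem of [1] follow from the optimality of the Bayes learner. Comparing it with the Bayes learner of a slightly heavier weighting gives the min-max identity. Comparing it with the sequential learner gives the factor $1/N$.

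For finite alphabets, Step 1 can also be read as a procedure resembling fictitious play [13]. Start from a heavy $w_0$, and add mass $\varepsilon$ to any model whose current regret exceeds $C+2\varepsilon$. Each addition lowers the slack by more than $\varepsilon^2$, so there are at most $C|w_0|/\varepsilon^2$ additions. The mass $|w_0|$ may be large, and it would be useful to know for which classes this procedure is efficient.
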